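\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\title{How much of a truncated tail can be reconstructed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A sample of size $n$ is drawn from a parent distribution whose values above an unknown high level are lost. Existing estimators of the lost mass extrapolate a Pareto or generalised Pareto fit. We determine when reconstruction is possible, assuming of the parent only that its normalised maxima are stochastically compact. The expected number of lost observations is taken to diverge and to be negligible with respect to a known sequence $k=o(n)$. To the set of subsequential limit laws of the maxima we attach a number $\omega\in[0,\infty]$. If this set is known, the minimax asymptotic error for the logarithm of the lost mass is exactly $\omega/2$. A single estimator, which fits no model and compares the top of the sample with lower stretches of the same sample, has error at most $\omega$ for every such parent. No single estimator can improve the factor two. In particular, ours is consistent whenever knowledge of the limit laws would permit consistency. We obtain a similar characterisation for parent quantiles at levels of the order of the lost mass. Consistency holds on every max-domain of attraction with $\xi\neq-1$, with no second-order condition, and for rounded, log-periodic and other tails outside these domains. Under a second-order bound with $\xi\ne-1$, the estimator predicts the number of lost observations at the minimax rate.
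\end{abstract}

\section{Introduction}

Statistical statements about rare events usually start from the assumption that the maximum of independent copies of a variable $Y$, suitably centred and scaled, has a non-degenerate limit law. With $Q_Y$ the quantile function and $q(u)=Q_Y(1-u)$, this means that for some $a>0$ and $b$
\begin{equation}\label{eq:mda}
\frac{q(ux)-b(u)}{a(u)}\to g_\xi(x):=\frac{x^{-\xi}-1}{\xi},\qquad x>0,\ u\downarrow0,
\end{equation}
where $g_0=-\log$. The law of $Y$ then lies in the max-domain of attraction with index $\xi$, and its high excesses are close to generalised Pareto; see \citet{dHF}.

\medskip\noindent
Sometimes the largest values never reach the data set, and one observes $Y$ conditionally on $Y<T$ for an unknown $T$. For Pareto and Pareto-type parents this problem was studied by \citet{AMP} and \citet{BFG}. \citet{BFR} treated all $\xi>-1/2$ by fitting a truncated generalised Pareto law. They proposed estimators of the odds $D_T$ of the lost mass and of the quantiles of the parent. Their limit theorems, which use a second-order condition, concern the fitted parameters, the quantiles of the observed law and a test for truncation. In a related model, \citet{ZDS} and \citet{XDS} estimate the number of missing top observations for second-order Pareto-type tails.

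\medskip\noindent
Two of the applications in \citet{BFR} ask for the part of the distribution that was not seen. For the {\bf diamond sizes} one wants the number of large stones that escaped recovery, and for the {\bf river flows} the quantiles that would be recorded without flooding. Here \eqref{eq:mda} is trusted in a region without any data, so it matters how much of the answer comes from this assumption. The third application shows that it can fail for a mundane reason. The Groningen {\bf earthquake magnitudes} are reported to one decimal \citep{BKRE}, and a rounded exponential variable lies in no max-domain of attraction.

\medskip\noindent
In this paper we ask for which parents the lost tail can be recovered, by any method, and how accurately. We replace convergence in \eqref{eq:mda} by relative compactness, and let $nD_T\to\infty$ with $nD_T=o(k)$ for a known $k=o(n)$. The answer is governed by one number $\omega$, computed from the set of limit points in \eqref{eq:mda}. Someone who is told this set can estimate $\log D_T$ with asymptotic error $\omega/2$, and no better. An estimator that is told nothing about it achieves $\omega$, and this factor two is the exact price of adaptation (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The same theorems settle when, in addition, parent quantiles at levels of order $D_T$ can be recovered. It turns out that the generalised Pareto form is not what makes reconstruction possible: the max-domains with $\xi\ne-1$ are only a part of the class with $\omega=0$. On these domains, under a second-order bound, the estimator also predicts the number of lost observations at the optimal rate (Theorem~\ref{thm:rate}).

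\medskip\noindent
Several ingredients come from elsewhere. Stochastic compactness of maxima was studied by \citet{dHRi} and \citet{dHRe}. Forecasting from a similar episode in the past is the method of analogues of \citet{Lorenz}. QQ-plots with ranks shifted by the estimated loss appear in \citet{BFG}, and \citet{ZDS} delete further top observations as a diagnostic. Recovering $1-F_Y(T)$ from the behaviour of $F_Y$ below $T$ is a problem of convergence acceleration, and our lower bound adapts the splicing argument of \citet{DGB}. Finally, $\omega$ and $\omega/2$ are analogous to the diameter and radius of information in optimal recovery \citep{MR}.

\section{Model}

We observe independent copies $X_1,\dots,X_n$ of $X=_d Y\,|\,Y<T$, where $T=T_n$. The parent $Y$ does not depend on $n$ and may have atoms. Put
\[
D_T=\frac{\PP(Y\ge T)}{\PP(Y<T)},\qquad m=nD_T,\qquad N=n+m .
\]
If parent values are drawn until $n$ of them are retained, the number $\nu$ of lost ones is independent of the sample, with mean $m$ and variance $m(1+D_T)$. With $U$ standard uniform,
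\begin{equation}\label{eq:rep}
X=_d q\big((m+nU)/N\big).
\end{equation}
We want to recover
\begin{itemize}
\item the odds $D_T$ and the lost count $\nu$;
\item the quantiles $Q_Y(1-xD_T)$ for fixed $x>0$, which for $x<1$ belong to the lost part of the parent.
\end{itemize}

\noindent
Functions that agree almost everywhere are identified, convergence of monotone functions is almost everywhere, and affine maps are increasing. Our assumption on the parent is the following.
\begin{itemize}
\item[$(\mathcal C)$] There are functions $a>0$ and $b$ such that every sequence $u\to0$ has a subsequence along which $q_u(x):=(q(ux)-b(u))/a(u)$ converges to a finite non-constant function of $x>0$.
\end{itemize}
This is stochastic compactness of the normalised maxima. A limit function $g$ corresponds to the limit law of $g(E)$, with $E$ standard exponential. Let $\Omega_0$ be the set of limit functions and $\Omega$ the set of their affine images. By convergence of types, $\Omega$ consists of all non-constant limits of affine images of $q(u\,\cdot)$ along sequences $u\to0$. Hence it does not depend on $a$ and $b$, and it is closed under the dilations $g\mapsto g(t\,\cdot)$. We call $\Omega$ the \emph{limit set}, and write $\mathcal D(\Omega)$ for the class of parents satisfying $(\mathcal C)$ with this limit set. If $\Omega$ consists of the affine images of $g_\xi$, then $\mathcal D(\Omega)$ is the max-domain of attraction with index $\xi$.

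\medskip\noindent
Fix integers $k=k_n\to\infty$ with $k/n\to0$. The model is
\begin{itemize}
\item[$(\mathcal M)$] The parent satisfies $(\mathcal C)$, and $T_n$ is such that $m\to\infty$ and $m/k\to0$.
\end{itemize}
Thus $k$ is only a crude upper bound for the loss, such as $n/\log n$. It is not balanced against a bias, and it need not be of the order of $m$, as it is under the rough truncation of \citet{BFR}.

\medskip\noindent
Suppose that $q(u\,\cdot)$ has the shape $g$ and that a mass $\alpha u$ is cut off. By \eqref{eq:rep}, the observer sees the shape $g(\alpha+\cdot)$. This suggests defining the \emph{ambiguity} of the limit set by
\begin{equation}\label{eq:omega}
\omega=\sup\Big\{\log\frac\alpha\beta:\ \alpha,\beta>0,\ g,h\in\Omega,\ \ g(\alpha+x)=h(\beta+x)\text{ for }x>0\Big\}.
\end{equation}
We call $\Omega$ \emph{rigid} if any two of its elements that agree on a half-line $(\alpha,\infty)$ are equal. Both notions are worked out for examples in Section~\ref{sec:cases}.

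\section{Inference}

\subsection{Estimators}

For $t>0$ let $X(t)$ be the $\lceil t\wedge(n/4)\rceil$-th largest observation. If $\mu$ observations are missing, then $X(r-\mu)$ has rank $r$ in the complete sample. The \emph{profile} of the data from that rank downwards is
\[
Z_{\mu,r}(x)=X(r-\mu+rx),\qquad x>0,\quad r\ge\mu .
\]
Let $\mathcal H=L^2((0,\infty),e^{-x}dx)$. For $f\in\mathcal H$ let $\bar f$ and $\sigma(f)$ be the mean and standard deviation of $f(E)$, and let $f^*=(f-\bar f)/\sigma(f)$, with $f^*=0$ if $f$ is constant. We compare profiles through
\[
\Delta(f,g)=\|f^*-g^*\|_{\mathcal H}.
\]
For non-constant profiles, $1-\Delta^2/2$ is the weighted correlation in a QQ-plot of one stretch of the sample against another.

\medskip\noindent
Fix a positive non-decreasing function $\pi$ on $(0,1]$ with $\pi(0+)=0$, for instance $\pi(u)=1/\log(e/u)$. It penalises matches with the body of the distribution. Below, $\mu,r,s$ are integers and ties go to the smallest value. Define
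\begin{align}
J(\mu,r)&=\min_{2k\le s\le n}\big\{\Delta(Z_{\mu,r},Z_{\mu,s})+\pi(s/n)\big\},\nonumber\\
J(\mu)&=\max_{\mu\le r\le k}J(\mu,r),\qquad
\tilde m=\mathop{\rm argmin}_{1\le\mu\le k/2}J(\mu).\label{eq:pilot}
\end{align}
In words, we choose the number of missing observations so that every stretch near the top of the sample resembles some stretch further down.

\medskip\noindent
A small correction improves the rate of convergence. Put
\[
\tau=\min\big\{\tfrac12,\ \tilde m^{-1/4}+\pi(2k/n)^{1/2}\big\}
\]
and
\begin{equation}\label{eq:Dhat}
\hat m=\mathop{\rm argmin}_{|\mu-\tilde m|\le\tau\tilde m}\Delta(Z_{\mu,2\tilde m},Z_{\mu,4\tilde m}),\qquad \hat D=\hat m/n .
\end{equation}

\noindent
To reconstruct quantiles we copy what lies above the best match. Let $\hat s$ attain the minimum in $J(\tilde m,\tilde m)$. Let $\hat L$ be the affine map for which $\hat LZ_{\tilde m,\hat s}$ has the mean and standard deviation of $Z_{\tilde m,\tilde m}$. Then
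\begin{equation}\label{eq:Qhat}
\hat Q_Y(1-p)=\hat L\,X\Big(\frac{np}{\tilde m}\,\hat s-\tilde m\Big).
\end{equation}
Where a formula is undefined, the estimator is given an arbitrary value.

\subsection{Asymptotic results}

All proofs are in the Appendix.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] Under $(\mathcal M)$,
\begin{equation}\label{eq:main}
\big|\log(\hat D/D_T)\big|\le\omega+o_p(1).
\end{equation}
\item[(b)] Under $(\mathcal M)$, if $\omega=0$ and $\Omega$ is rigid, then for every $K>1$
\begin{equation}\label{eq:quant}
\frac1{a(D_T)}\int_{1/K}^K\big|\hat Q_Y(1-xD_T)-Q_Y(1-xD_T)\big|\,dx\to_p0 .
\end{equation}
\item[(c)] Let $Y$ satisfy $(\mathcal C)$ and be unbounded above. Replace $k$ by the number $\hat k$ of observations exceeding $\sqrt{X(1)}$. Then (a) and (b) hold for every sequence $T\to\infty$ with $nD_T\to\infty$.
\end{enumerate}
\end{theorem}

\noindent
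Say that an estimator $\check D$ has \emph{error at most $c$} at a parent if $|\log(\check D/D_T)|\le c+o_p(1)$ for every sequence $T_n$ allowed by $(\mathcal M)$. Consistency means error at most $0$. In the next theorem the estimators are arbitrary functions of the whole sample and may be designed for the limit set in question.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $\Omega$ be the limit set of a parent satisfying $(\mathcal C)$, and let $0\le c<\infty$. An estimator with error at most $c$ throughout $\mathcal D(\Omega)$ exists if and only if $c\ge\omega/2$.
\item[(b)] For every $\kappa>1$ there is a limit set $\Omega$ with $\omega=\log\kappa$ and the following property. If an estimator is consistent on the max-domain of attraction with $\xi=1$ and has error at most $c$ throughout $\mathcal D(\Omega)$, then $c\ge\omega$.
\item[(c)] If a limit set $\Omega$ is not rigid, then no quantile estimator satisfies \eqref{eq:quant} for all $K$, all parents in $\mathcal D(\Omega)$ and all $T_n$ allowed by $(\mathcal M)$.
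\end{enumerate}
\end{theorem}

\noindent
Under $(\mathcal M)$, the lost mass can therefore be estimated consistently on $\mathcal D(\Omega)$ exactly when $\omega=0$. The mass and the quantiles can both be estimated exactly when $\Omega$ is also rigid. Whenever this is possible, \eqref{eq:Dhat} and \eqref{eq:Qhat} do it without knowing $\Omega$. The domain with $\xi=1$ has $\omega=0$, so part (b) shows that no estimator satisfies \eqref{eq:main} for all parents with $\omega$ replaced by $\theta\omega$, $\theta<1$.

\medskip\noindent
We now turn to rates in the classical setting. Fix $\xi\neq-1$, $B\ge|\xi|+1$ and $0<u_0\le1/8$. Let $A$ be positive and non-decreasing on $(0,1]$, with $A(2u)\le BA(u)$ and $A\le B\pi$. Let $\mathcal F$ be the class of parents for which, with some $a>0$ and for all $u\le u_0$,
\begin{equation}\label{eq:class}
\sup_{1/4\le x\le4}\Big|\frac{q(ux)-q(u)}{a(u)}-g_\xi(x)\Big|\le A(u),\qquad
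\frac{q(u)-q(1/2)}{a(u)}\le u^{-B}.
\end{equation}
The second inequality only serves to make the result uniform. For an individual parent it holds with some $B$, by Lemma~\ref{lem:potter} below. With $\pi(u)=1/\log(e/u)$, a parent satisfying the usual second-order condition with $\rho<0$ and auxiliary function $A_0$ lies in such a class with $A(u)\asymp|A_0(1/u)|$.

\begin{theorem}\label{thm:rate}
Let $nD_n\to\infty$ and $nD_n/k\to0$, and put $\varepsilon_n=(nD_n)^{-1/2}+A(D_n)$. Uniformly over parents in $\mathcal F$ and over $T$ with $D_n\le D_T\le2D_n$,
\[
\hat D/D_T-1=O_p(\varepsilon_n),\qquad \hat m-\nu=O_p(nD_n\varepsilon_n).
\]
Conversely, there is $c>0$ such that, with the infimum over all functions $\check m$ of the sample and the supremum over the same parents and $T$,
\[
\liminf_{n\to\infty}\ \inf_{\check m}\ \sup\ \PP\big(|\check m-\nu|\ge c\,nD_n\varepsilon_n\big)\ge\tfrac14 .
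\]
\end{theorem}

\noindent
The rate does not involve $k$, and the estimator uses neither $\xi$ nor $A$. The optimality statement is about the number of observations actually lost. For $D_T$ itself we do not claim that the term $(nD_n)^{-1/2}$ is necessary.

\section{Case studies}\label{sec:cases}

We examine some classes of parents. A function $g$ is \emph{max-semistable} if $g(\lambda x)=Lg(x)$ for some $\lambda>1$ and some affine map $L$; see \citet{Pancheva} for the corresponding laws. A positive variable with right tail function $G$ is called \emph{power-bounded} if, for some $0<\gamma_1\le\gamma_2$ and $C$,
\begin{equation}\label{eq:pb}
C^{-1}y^{-\gamma_2}\le G(ty)/G(t)\le Cy^{-\gamma_1},\qquad t,y\ge1 .
\end{equation}

\begin{proposition}\label{prop:cases}
\begin{enumerate}
\item[(a)] Assume $(\mathcal C)$. If every element of $\Omega$ is max-semistable and none is a straight line, then $\omega=0$ and $\Omega$ is rigid. Here $\lambda$ and $L$ may vary over $\Omega$.
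\item[(b)] Let $Y=SV$, where $S$ is power-bounded and $V$ is an independent non-degenerate lognormal variable. Then $(\mathcal C)$ holds, $\omega=0$ and $\Omega$ is rigid.
\item[(c)] If $(\mathcal C)$ holds and every element of $\Omega$ is unbounded above, then $\omega<\infty$. This applies to every power-bounded parent.
\end{enumerate}
\end{proposition}

\noindent
Part (a) covers each max-domain of attraction with $\xi\ne-1$. The exception is real: $g_{-1}$ is a straight line, so $\omega=\infty$. On that domain no estimator recovers $D_T$ even up to a fixed factor.

\medskip\noindent
Concerning magnitudes, let $Y$ be exponential with rate $\theta$, rounded to a grid of mesh $\delta$. The limit functions are the dilates of $\lfloor-\log(x)/(\theta\delta)\rfloor$, up to affine maps. They are max-semistable with $\lambda=e^{\theta\delta}$, so the tied data can be used as they are. Part (a) also applies to log-periodic tails $q(u)=u^{-\xi}p(\log u)$, with $\xi>0$ and $p$ positive with an unknown period. It applies as well to tails without any index, such as
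\[
-q'(u)=\exp\int_u^1\frac{1+\xi(v)}{v}\,dv,\qquad \xi(v)=\tfrac12\sin\log\log(e/v),
\]
whose limit functions are the $g_\xi$ with $|\xi|\le1/2$.

\medskip\noindent
Parts (b) and (c) require no self-similarity. For any power-bounded size distribution, $\hat D$ has the correct order of magnitude. It need not be consistent. The example behind Theorem~\ref{thm:lower}(b) is a Pareto density that jumps by a factor $\kappa$ at ever more distant levels, and nothing below a jump announces it. Multiplying the parent by a lognormal factor, however small its variance, removes this obstruction. The limit functions become analytic, so that a coming irregularity is visible from below.

\section{Discussion}

For parents with stochastically compact maxima, and under the conditions on the truncation level in $(\mathcal M)$, the ambiguity \eqref{eq:omega} determines how well the lost mass can be recovered. The tail model needed for extrapolation can be learned from lower levels of the same sample. This costs a factor two when the tail is ambiguous, and does not affect consistency otherwise.

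The results are asymptotic, and we have not studied the estimators numerically. Under $(\mathcal C)$ alone no speed of convergence is asserted, and in small samples a correct parametric fit should be expected to do better. A fixed truncation point and a gradual loss of large values are not covered.

\appendix
\section*{Appendix: proofs of Theorems}

For monotone functions, $f_n\to f$ implies $f_n(x_n)\to f(x)$ whenever $x_n$ tends to a continuity point $x$ of $f$. This convergence is metrised by $\int_0^\infty(1\wedge|f-g|)e^{-x}dx$, the integrand being $1$ where a function is undefined. Convergence of types says that if $f_n\to f$ and $L_nf_n\to g$, with $L_n$ affine and $f,g$ non-constant, then $L_n$ converges to an affine map $L$ and $g=Lf$. A diagonal argument shows that $\Omega_0$ is compact. In the definition of $q_u$ we read $q(v)$ as $q(1/2)$ for $v>1/2$. The constant $C$ may change from line to line.

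\begin{lemma}\label{lem:potter}
Under $(\mathcal C)$ there is $\gamma>0$ such that $a(u)\ge u^\gamma$ for small $u$ and, for every $\delta>0$,
\[
\limsup_{u\to0}\ \sup_{x\ge\delta}\ (1+x)^{-\gamma}|q_u(x)|<\infty .
\]
No element of $\Omega$ is constant on a half-line $(\alpha,\infty)$.
\end{lemma}

\begin{proof}
By $(\mathcal C)$ and monotonicity, $q_u(x)$ is bounded as $u\to0$ for each $x$. There is $W>1$ such that $q_u(1/W)-q_u(W)\ge1/W$ for all $u\le1/W$, since otherwise some sequence would have only constant limits. Applying this at level $tu$ gives, for small $u$,
\begin{equation}\label{eq:incr}
\frac{a(tu)}{W a(u)}\le q_u(t/W)-q_u(tW).
\end{equation}
The right side is bounded for $t\in[1/2,2]$. Hence there are $\gamma,u_1>0$ such that, for $u\le u_1$ and $1\le t\le2$,
\[
2^{-\gamma}\le a(tu)/a(u)\le2^\gamma,\qquad q(u)-q(2u)\le Ca(u).
\]
Iteration gives $a(u)\ge u^\gamma/C$. Summing over dyadic steps gives $q(u)-q(ux)\le Cx^\gamma a(u)$ for $1\le x\le u_1/u$. For larger $x$ the remaining increment is at most $q(u_1)-q(1/2)\le Cu^{-\gamma}a(u)\le Cx^\gamma a(u)$. After increasing $\gamma$, this proves the two bounds. Iteration also shows that the left side of \eqref{eq:incr} stays away from $0$ for each fixed $t$. Taking $t>W\alpha$ gives the last assertion.
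\end{proof}

\noindent
Let $\Gamma_j$ be the partial sums of independent standard exponential variables, and put $R(t)=n\Gamma_{\lceil t\rceil}/\Gamma_{n+1}$. By \eqref{eq:rep} we may take $X(t)=q\big((m+R(t\wedge(n/4)))/N\big)$. The H\'ajek--R\'enyi inequality gives
\[
\PP\Big(\sup_j\frac{|\Gamma_j-j|}{m+j}>\epsilon\Big)\le\frac1{\epsilon^2}\sum_{j\ge1}\frac1{(m+j)^2}\le\frac1{m\epsilon^2}.
\]
Since $n/\Gamma_{n+1}=1+O_p(n^{-1/2})$, it follows for $1\le m\le n$ that
\begin{equation}\label{eq:eta}
\eta:=\sup_{0<t\le n}\frac{|R(t)-t|}{m+t}=O_p(m^{-1/2}).
\end{equation}
With $\alpha_{\mu,r}=1+(m-\mu)/r$, the profiles have the form
\begin{equation}\label{eq:prof}
Z_{\mu,r}(x)=q\Big(\frac rN\,y(x)\Big),\qquad
y(x)=(1+\theta(x))\min\Big\{\alpha_{\mu,r}+x,\ \frac{m+n/4}{r}\Big\},
\end{equation}
where $|\theta(x)|\le\eta$. The argument of $q$ is at most $1/2$ once $\eta$ and $m/n$ are small.

Every subsequence has a further subsequence along which $\eta\to0$ almost surely. To prove a limit in probability, it is therefore enough to argue for a fixed outcome with $\eta\to0$.

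\begin{lemma}\label{lem:profile}
Assume $(\mathcal C)$. Along a sequence with $\eta\to0$ and $m/n\to0$, suppose that $r/N\sim u\to0$, $q_u\to g$ and $\alpha_{\mu,r}\to\alpha\in(0,\infty)$. Then, in $\mathcal H$,
\[
\frac{Z_{\mu,r}-b(u)}{a(u)}\to g(\alpha+\cdot)\qquad\text{and}\qquad Z_{\mu,r}^*\to g(\alpha+\cdot)^* .
\]
\end{lemma}

\begin{proof}
In \eqref{eq:prof} we have $y(x)\to\alpha+x$, and eventually $\alpha/2\le y(x)\le2(\alpha+x)$ for all $x$. Lemma~\ref{lem:potter} and dominated convergence give the first limit. That limit is non-constant by Lemma~\ref{lem:potter}, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an outcome with $\eta\to0$.

(a) We first show that
\begin{equation}\label{eq:J0}
J(\lceil m\rceil)\to0 .
\end{equation}
Otherwise there are $\epsilon>0$ and, along a subsequence, ranks $r_n\in[\lceil m\rceil,k]$ with $J(\lceil m\rceil,r_n)\ge\epsilon$. Put $u_n=r_n/N$ and pass to a subsequence with $q_{u_n}\to g$. We now run through the same levels more slowly. Since $k/N\to0$, there are indices $i(n)\to\infty$ in this subsequence such that $v_n=u_{i(n)}$ satisfies $Nv_n\ge2k$. Then $v_n\to0$ and $q_{v_n}\to g$. The rank $s_n=\lceil Nv_n\rceil$ eventually lies in $[2k,n]$, and $\pi(s_n/n)\to0$. By Lemma~\ref{lem:profile}, both $Z^*_{\lceil m\rceil,r_n}$ and $Z^*_{\lceil m\rceil,s_n}$ tend to $g(1+\cdot)^*$. Thus $J(\lceil m\rceil,r_n)\to0$, a contradiction.

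Eventually $\lceil m\rceil\le k/2$, so \eqref{eq:J0} gives $J(\tilde m)\to0$. Consider a subsequence and ranks $r\in[\tilde m,k]$ with $\alpha_{\tilde m,r}\to\alpha\in(0,\infty)$, and let $s$ attain the minimum in $J(\tilde m,r)$. Then $\pi(s/n)\to0$, so $s/n\to0$. Since $\tilde m\le s/4$ and $m/s\to0$, we may assume that $\alpha_{\tilde m,s}\to\beta\in[3/4,1]$, $q_{r/N}\to g$ and $q_{s/N}\to h$. Lemma~\ref{lem:profile} gives $g(\alpha+\cdot)^*=h(\beta+\cdot)^*$. Hence $g(\alpha+\cdot)=Lh(\beta+\cdot)$ for an affine map $L$, and
\begin{equation}\label{eq:key}
|\log(\alpha/\beta)|\le\omega .
\end{equation}

We may assume $\omega<\infty$. If $\tilde m/m\to0$ along a subsequence, take $r=\lceil\delta m\rceil$, so that $\alpha=1+1/\delta$. If $\tilde m/m\to\infty$, take $r=\lfloor(1+\delta)\tilde m\rfloor$, so that $\alpha=\delta/(1+\delta)$. For small $\delta$, both choices are admissible and contradict \eqref{eq:key}. So every limit point $\alpha$ of $m/\tilde m$ lies in $(0,\infty)$. Taking $r=\tilde m$ gives $\alpha_{\tilde m,r}=m/\tilde m$ and $\beta=1$, whence $|\log\alpha|\le\omega$. Finally $\tilde m\to\infty$, so $\tau\to0$ and $\hat m/\tilde m\to1$.

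(b) Now $\tilde m\sim m$, so $\tilde m/N\sim D_T$. Put $v=\hat s/N\to0$, and pass to a subsequence with $q_{D_T}\to g$ and $q_v\to h$. As above, $g(1+\cdot)=Lh(1+\cdot)$, and rigidity gives $g=Lh$ on $(0,\infty)$. By Lemma~\ref{lem:profile}, the means and standard deviations of the two normalised profiles converge. Therefore
\[
z\mapsto\frac{\hat L(a(v)z+b(v))-b(D_T)}{a(D_T)}
\]
converges to $L$. Since $\tilde m/\hat s\to0$ and $\hat s/n\to0$, we have
\[
X(xm\hat s/\tilde m-\tilde m)=q\big(vx(1+o(1))\big)
\]
uniformly in $x\in[1/K,K]$. Hence $(\hat Q_Y(1-xD_T)-b(D_T))/a(D_T)\to Lh(x)=g(x)$, almost everywhere and boundedly on that interval. The same is true of $q_{D_T}(x)$, and \eqref{eq:quant} follows.

(c) The arguments above concern a fixed outcome, so it suffices to show that $\hat k/n\to0$ and $\hat k/m\to\infty$. Put $d=m/N\to0$. We have $X(1)=q(d(1+o(1)))\to\infty$, whereas $X(\epsilon n)$ is bounded for fixed $\epsilon>0$. Thus $\hat k/n\to0$. Next fix $K\ge1$. Eventually $X(1)\le q(d/2)$ and $X(Km)\ge q(3Kd)$. By \eqref{eq:incr} with $t=3KW$, and because $q$ is positive near $0$,
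\[
q(d/2)-q(3Kd)\le Ca(d)\le C\{q(3Kd)-q(3KW^2d)\}\le Cq(3Kd).
\]
So $X(Km)\ge X(1)/C>\sqrt{X(1)}$ eventually, which gives $\hat k\ge Km$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (a), sufficiency.} Let $\omega<\infty$. The set
\[
\mathcal S=\big\{(g(\alpha+\cdot)^*,\log\alpha):\ g\in\Omega_0,\ |\log\alpha|\le\omega\big\}\subset\mathcal H\times\mathbb R
\]
is compact, by Lemma~\ref{lem:potter} and dominated convergence. For $z$ in its projection on $\mathcal H$, let $\ell^+(z)$ and $\ell^-(z)$ be the largest and smallest second coordinate above $z$. These functions are upper and lower semicontinuous respectively, and $\ell^+-\ell^-\le\omega$ by \eqref{eq:omega}. On a metric space, a continuous function can be inserted between an upper semicontinuous function and a lower semicontinuous function that dominates it \citep{Tong}. So there is a continuous $\phi$ with
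\[
\ell^+-\omega/2\le\phi\le\ell^-+\omega/2 .
\]
Extend $\phi$ continuously to $\mathcal H$ by Tietze's theorem. By Lemma~\ref{lem:profile} and the proof of Theorem~\ref{thm:upper}(a), when $\eta\to0$ every subsequence of $(Z^*_{\tilde m,\tilde m},\log(m/\tilde m))$ has a limit point in $\mathcal S$. Hence $(\tilde m/n)\exp\phi(Z^*_{\tilde m,\tilde m})$ has error at most $\omega/2$.

This uses the normalisation of the parent through $\Omega_0$ only, and one $\Omega_0$ serves for all of $\mathcal D(\Omega)$. Indeed, we have the following criterion.
\begin{itemize}
\item[$(*)$] Let $\mathcal K$ be a compact set of non-constant non-increasing functions. Suppose that every sequence $u\to0$ has a subsequence along which affine images of $q(u\,\cdot)$ converge to an element of $\mathcal K$. Then $(\mathcal C)$ holds with a normalisation whose limits all lie in $\mathcal K$.
\end{itemize}
To see this, note that the distance from $\mathcal K$ to the set of affine images of $q(u\,\cdot)$ tends to $0$, and choose $a(u),b(u)$ that attain it within $u$.

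\medskip\noindent
\emph{Part (a), necessity.} Suppose that $\check D$ has error at most $c<\omega/2$ throughout $\mathcal D(\Omega)$. For $D>0$ let
\[
n(D)=\Big\lceil D^{-1}\inf_{n\ge1/D}k_n^{1/2}\Big\rceil .
\]
As $D\to0$ we have $n(D)D\to\infty$ and $n(D)D/k_{n(D)}\to0$. Consider a continuous parent, odds $D_j\to0$ with $n(D_j)$ strictly increasing, and truncation at sample size $n(D_j)$ with odds of the order of $D_j$. This extends to a sequence allowed by $(\mathcal M)$: use $m=\sqrt k$ for the other sample sizes. In particular, at every continuous parent in $\mathcal D(\Omega)$, with odds $D$ and sample size $n(D)$,
\begin{equation}\label{eq:diag}
\PP\big(|\log(\check D/D)|>c+\epsilon\big)\to0\quad\text{as }D\to0,\text{ for each }\epsilon>0 .
\end{equation}

Choose $g,h\in\Omega$ and $\alpha,\beta>0$ with $g(\alpha+\cdot)=h(\beta+\cdot)$ and $\log(\alpha/\beta)>2c$. After adding a small common constant to $\alpha$ and $\beta$, we may assume that $g$ is continuous at $\alpha$, $h$ is continuous at $\beta$, and $g(\alpha)=h(\beta)$. Let $q$ belong to a parent in $\mathcal D(\Omega)$. By Lemma~\ref{lem:potter}, subtracting $u^{\gamma+1}$ from $q(u)$ does not change the limits, so we may take $q$ strictly decreasing. Let $(\varphi_j)$ be a sequence in $\Omega_0$ having every element of $\Omega_0$ as a limit point.

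A strictly decreasing function $f$ on $(0,M)$ represents the continuous parent $f(MU)$. Truncating it at $f(p)$ gives the law of $f(p+(M-p)U)$, with odds $p/(M-p)$. We construct such functions $f_j$ on $(0,M_j)$, starting from $f_1=q$ and $M_1=1$. Near $0$, each $f_j$ will be an affine image of a dilate of $q$, so its parent lies in $\mathcal D(\Omega)$.

Given $f_j$, choose $u_j$ and an affine map $L_j$ such that $g_j=L_jf_j(u_j\,\cdot)$ is within $1/j$ of $g$. This is possible with $u_j$ arbitrarily small. Choose also a function $h_j$, defined on an interval containing $(0,\beta]$ and within $1/j$ of $h$, which is an affine image of $q(v_j\,\cdot)$ for some $v_j<1$. Put $M_{j+1}=M_j+(\beta-\alpha)u_j$ and define $f_{j+1}$ by
\begin{equation}\label{eq:splice}
L_jf_{j+1}(u_jx)=
\begin{cases}
g_j(x+\alpha-\beta),&\beta\le x<M_{j+1}/u_j,\\
g_j(\alpha)+h_j(x)-h_j(\beta),&0<x<\beta .
\end{cases}
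\end{equation}
This function is strictly decreasing, and the right side tends to $h$ as $j\to\infty$. Lastly, choose $t_j<u_j/j$ such that an affine image of $f_{j+1}(t_j\,\cdot)$ is within $1/j$ of $\varphi_j$.

We take the $u_j$ so small that $(\alpha+\beta)u_1<1$ and, for $j\ge2$,
\[
(\alpha+\beta)u_j\le\beta u_{j-1}/j,\qquad u_j\le t_{j-1}/j .
\]
Put $w_j=M_j-\alpha u_j$, $D_j=\alpha u_j/w_j$ and $n_j=n(D_j)$. By \eqref{eq:diag} we may also require that $n_j>n_{j-1}$ and that, for a sample of size $n_j$ from $f_j$ truncated at $f_j(\alpha u_j)$,
\begin{equation}\label{eq:fooled}
\PP\big(|\log(\check D/D_j)|\le c+1/j\big)\ge1-1/j .
\end{equation}

We have $w_{j+1}=w_j+\beta u_j-\alpha u_{j+1}>w_j$, and $w_j$ and $M_j$ have a common finite limit $M$. By \eqref{eq:splice}, $f_{j+1}(M_{j+1}-w)=f_j(M_j-w)$ for $0<w\le w_j$. Hence
\[
f(M-w):=f_j(M_j-w),\qquad0<w\le w_j,
\]
consistently defines a strictly decreasing function on $(0,M)$. Both $e_j:=M-M_{j+1}$ and $M-w_{j+1}$ are $O(u_{j+1})$, and
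\begin{equation}\label{eq:close}
f(p)=f_{j+1}(p-e_j)\qquad\text{for }p\ge M-w_{j+1}.
\end{equation}

We check that the parent $f$ lies in $\mathcal D(\Omega)$. Every sequence $t\to0$ has a subsequence on which, for suitable $j=j(t)\to\infty$, one of two cases occurs.
\begin{itemize}
\item $t/u_j\to\lambda\in(0,\infty)$. Then $L_jf(t\,\cdot)\to h(\lambda\,\cdot)\in\Omega$, by \eqref{eq:splice} and \eqref{eq:close}.
\item $t/u_j\to0$ and $t/u_{j+1}\to\infty$. Then, locally uniformly in $x$, $f(tx)$ is an affine image of $q(t'(x+o(1)))$ with $t'=tv_j/u_j\to0$. After normalisation, a further subsequence converges to an element of $\Omega$.
\end{itemize}
By $(*)$ with $\mathcal K=\Omega_0$, the parent satisfies $(\mathcal C)$ and its limit set is contained in $\Omega$. By \eqref{eq:close}, the levels $t_j$ produce every element of $\Omega_0$, so the limit set is $\Omega$.

Truncating $f$ at $f(M-w_j)$ gives exactly the law used in \eqref{eq:fooled}. The odds, however, are now
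\[
D_j'=(\beta u_j+e_j)/w_j\sim(\beta/\alpha)D_j .
\]
At the sample sizes $n_j$ we therefore have $|\log(\check D/D_j')|\ge\log(\alpha/\beta)-c-o(1)$ with probability tending to one. Since $\log(\alpha/\beta)-c>c$, this is a contradiction.

\medskip\noindent
\emph{Part (b).} Let $g(x)=1/x$, and let $h(x)=\kappa/x$ for $x\le\kappa$ and $h(x)=1/(x-\kappa+1)$ for $x\ge\kappa$. Let $\Omega$ consist of the affine images of $g$ and of the dilates of $h$. Since $g(1+\cdot)=h(\kappa+\cdot)$, we have $\omega\ge\log\kappa$. For $\varphi\in\Omega$ and $\alpha>0$, the function $\varphi(\alpha+x)$ is, for small $x>0$, an affine image of $1/(\alpha'+x)$ with a unique $\alpha'$. Here $\alpha'=\alpha$, unless $\varphi$ is an affine image of $h(t\,\cdot)$ with $t\alpha\ge\kappa$, in which case $\alpha'=\alpha-(\kappa-1)/t$. In both cases $\alpha'\le\alpha\le\kappa\alpha'$. Two functions that match in \eqref{eq:omega} share $\alpha'$, so $\omega=\log\kappa$.

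Run the construction above with $q(u)=1/u$, $\alpha=1$, $\beta=\kappa$ and $h_j=h$, omitting the $t_j$. Each $f_j$ is an affine image of $1/p$ near $0$, so its parent is in the max-domain with $\xi=1$. We may thus require \eqref{eq:fooled} with $c=0$. The two cases above now give the dilates of $h$ and the function $g$. The set $\{g\}\cup\{h(t\,\cdot)/h(t):t>0\}$ is compact, because $h(t\,\cdot)/h(t)\to g$ as $t\to0$ and as $t\to\infty$. By $(*)$, the parent $f$ satisfies $(\mathcal C)$ with limit set $\Omega$. At this parent $\log(\check D/D_j')\to_p-\log\kappa$.

\medskip\noindent
\emph{Part (c).} Let $g\ne h$ in $\Omega$ agree on $(\alpha,\infty)$, and increase $\alpha$ so that both are continuous at $\alpha$. Choose $K$ such that they differ on a set of positive measure in $(2\alpha/K,\alpha K/2)$. Suppose that $\check Q$ satisfies \eqref{eq:quant} throughout $\mathcal D(\Omega)$, and run the construction of part (a) with $\beta=\alpha$.

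For fixed $j$, let $u\to0$ along levels with $L^{(u)}f_j(u\,\cdot)\to g$, and let $D=\alpha u/(M_j-\alpha u)$. For the parent $f_j$ we have $L^{(u)}Q_Y(1-xD)\to g(\alpha x)$, and by convergence of types the slope of $L^{(u)}$ is of order $1/a(D)$. In place of \eqref{eq:fooled} we may therefore require
\[
\PP\Big(\int_{1/K}^K|L_j\check Q(1-xD_j)-g(\alpha x)|\,dx\le1/j\Big)\ge1-1/j .
\]
For the parent $f$ we have $L_jQ_Y(1-xD_j')\to h(\alpha x)$. In the same way, \eqref{eq:quant} gives
\[
\int_{1/K}^K|L_j\check Q(1-xD_j')-h(\alpha x)|\,dx\to_p0 .
\]
The two samples have the same law and $D_j'/D_j\to1$. A change of variables shows that $g=h$ on $(2\alpha/K,\alpha K/2)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bound.} Constants depend only on $\xi,B,u_0$ and $A$. We first show that there are $u_1,\gamma>0$ such that
\begin{equation}\label{eq:global}
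\Big|\frac{q(ux)-q(u)}{a(u)}-g_\xi(x)\Big|\le CA(u)(1+x)^\gamma,\qquad u\le u_1,\quad\frac14\le x\le\frac1{2u}.
\end{equation}
Evaluate $q(4u)-q(2u)$ by \eqref{eq:class} at the levels $u$ and $2u$, and use $g_\xi(4)-g_\xi(2)=2^{-\xi}g_\xi(2)$. For $u\le u_1$, with $u_1$ small, this gives $a(2u)/a(u)=2^{-\xi}(1+O(A(u)))$. Since $A(2^lu)\le B^lA(u)$, it follows that
\[
|a(2^lu)/a(u)-2^{-l\xi}|\le C^lA(u)\qquad\text{for }2^lu\le u_1 .
\]
For $x=2^iz\le u_1/u$ with $1\le z<2$, split $q(ux)-q(u)$ into dyadic increments and compare them with the terms of
\[
g_\xi(x)=\sum_{l=0}^{i-1}2^{-l\xi}g_\xi(2)+2^{-i\xi}g_\xi(z).
\]
The total error is at most $C^{i+1}A(u)$, as required. For $x>u_1/u$, both terms on the left of \eqref{eq:global} are $O(x^B)$. In that range
\begin{equation}\label{eq:far}
1\le CA(u)u^{-\log_2B}\le CA(u)x^{\log_2B},
\end{equation}
so \eqref{eq:global} holds there too.

From now on let $\eta\le1/2$ and let $n$ be large. If $\mu\le s\le n$ and $|m-\mu|\le s/2$, then $\alpha_{\mu,s}\in[1/2,3/2]$ and
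\begin{equation}\label{eq:near}
\Delta\big(Z_{\mu,s},\,g_\xi(\alpha_{\mu,s}+\cdot)\big)\le C\{\eta+A(s/n)\}.
\end{equation}
This is trivial if $u:=s/N>u_1$, since $\Delta\le2$. Otherwise \eqref{eq:prof} and \eqref{eq:global} give, for some $\gamma'$,
\[
\Big|\frac{Z_{\mu,s}(x)-q(u)}{a(u)}-g_\xi(\alpha_{\mu,s}+x)\Big|\le C\{\eta+A(u)\}(1+x)^{\gamma'} .
\]
Where the second entry of the minimum in \eqref{eq:prof} is the smaller one, we have $\alpha_{\mu,s}+x\ge1/(4u)$, and the bound follows as in \eqref{eq:far}. Now \eqref{eq:near} follows from $\Delta(f,g)\le2\|f-g\|_{\mathcal H}/\sigma(g)$.

The curve $\alpha\mapsto g_\xi(\alpha+\cdot)^*$ is continuously differentiable from $[1/2,3/2]$ to $\mathcal H$. Consider the ratio
\[
g_\xi''(\alpha+x)/g_\xi'(\alpha+x)=-(1+\xi)/(\alpha+x),
\]
which is unchanged by affine maps. As $\xi\ne-1$, it determines $\alpha$, so the curve is injective. The derivative of the curve could vanish only if $g_\xi'(\alpha+\cdot)$ were a linear combination of $1$ and $g_\xi(\alpha+\cdot)$, and this would make the ratio constant in $x$. The curve is therefore bi-Lipschitz. With \eqref{eq:near} we obtain, for $\mu\le r$, $|m-\mu|\le r/2$ and $2r\le s\le n$,
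\begin{align}
\Delta(Z_{\mu,r},Z_{\mu,s})&\le C\big\{|m-\mu|/r+\eta+A(s/n)\big\},\label{eq:up}\\
|m-\mu|/r&\le C\big\{\Delta(Z_{\mu,r},Z_{\mu,s})+\eta+A(s/n)\big\}.\label{eq:down}
\end{align}

By \eqref{eq:up} with $s=2k$, and since $A\le B\pi$,
\[
J(\tilde m)\le J(\lceil m\rceil)\le C\{1/m+\eta+\pi(2k/n)\}.
\]
Apply \eqref{eq:down} with $\mu=\tilde m$, $r=2\max(\tilde m,\lceil m\rceil)\le k$ and the minimising $s$. Then $A(s/n)\le BJ(\tilde m)$, so \eqref{eq:eta} gives
\[
\tilde m/m-1=O_p\big(m^{-1/2}+\pi(2k/n)\big).
\]
With probability tending to one, $\lceil m\rceil$ is thus among the candidates in \eqref{eq:Dhat}. On that event take $r=2\tilde m$ and $s=4\tilde m$, and apply \eqref{eq:up} to $\lceil m\rceil$ and \eqref{eq:down} to $\hat m$. This yields
\[
|\hat m-m|/m\le C\{1/m+\eta+A(4\tilde m/n)\}=O_p(\varepsilon_n).
\]
Since $\nu-m=O_p(\sqrt m)$, both upper bounds follow. They are uniform because the law of $\eta$ depends only on $n$ and $m$.

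\medskip\noindent
\emph{Lower bound.} Write $m=nD_n$ and $d=D_n/(1+D_n)$. For $0\le\delta\le1$ put
\[
\psi(p)=\max\{p-\delta d,\ p/(1+\delta)\},\qquad M=1+\delta d,\qquad q^\delta(u)=g_\xi(\psi(Mu)).
\]
Truncated at $g_\xi(d)$, all these parents give the law of $g_\xi(d+(1-d)U)$, and the odds are $(1+\delta)D_n$. With $a(u)=\psi(Mu)^{-\xi}$,
\[
\frac{q^\delta(ux)-q^\delta(u)}{a(u)}=g_\xi\Big(\frac{\psi(Mux)}{\psi(Mu)}\Big).
\]
The argument on the right is within a factor $1+\delta$ of $x$, and it equals $x$ if $x\le4$ and $u\le D_n/16$. Hence the first inequality in \eqref{eq:class} holds for $\delta\le\delta_n:=c_1A(D_n)$, if $c_1>0$ is small. The second holds because $|g_\xi(z)|\le z^{|\xi|+1}$ for $z\ge1$. So $q^0$ and $q^{\delta_n}$ belong to $\mathcal F$.

Let $K$ be a large constant, and suppose first that $A(D_n)>Km^{-1/2}$. The law of $\check m$ is the same under the two parents. Under one of them, $\check m$ is therefore at distance at least $\delta_nm/2$ from $\mathbb E\nu$ with probability at least $1/2$. By Chebyshev's inequality, $|\nu-\mathbb E\nu|\le\delta_nm/4$ with probability at least $3/4$. Thus $|\check m-\nu|\ge\delta_nm/4$ with probability at least $1/4$.

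If $A(D_n)\le Km^{-1/2}$, use $q^0$ alone. The count $\nu$ is a sum of $n$ independent geometric variables, and $(\nu-m)/\sqrt m$ is asymptotically standard normal by Lyapunov's theorem. As $\nu$ is independent of the sample,
\[
\PP\big(|\check m-\nu|<\sqrt m/2\big)\le\sup_z\PP\big(|z-\nu|<\sqrt m/2\big)\le1/2
\]
for large $n$. In both cases the error is at least a constant multiple of $m\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cases}]
(a) We use right-continuous versions. Let $g(\lambda x)=Lg(x)$ and $h(\lambda'x)=L'h(x)$, and suppose that $f:=g(\alpha+\cdot)=h(\beta+\cdot)$. The maps $P(x)=\lambda(x+\alpha)-\alpha$ and $P'(x)=\lambda'(x+\beta)-\beta$ send $(0,\infty)$ into itself, and
\[
f\circ P\circ P'=LL'f,\qquad f\circ P'\circ P=L'Lf .
\]
The maps $LL'$ and $L'L$ differ by a constant, while
\[
P\circ P'-P'\circ P=(\lambda-1)(\lambda'-1)(\beta-\alpha).
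\]
If $\alpha\ne\beta$, there are therefore $t,x_0>0$ such that $g(x+t)-g(x)$ is constant for $x>x_0$. By semistability, $g(x+t\lambda^{-j})-g(x)$ equals a constant $c_j$ for $x>x_0\lambda^{-j}$. For $0<x<y$ and large $j$, monotonicity places $g(y)-g(x)$ between the two numbers $c_j\{(y-x)\lambda^j/t\pm1\}$. So all difference quotients of $g$ equal $\lim c_j\lambda^j/t$, and $g$ is a straight line. This is excluded, so $\omega=0$.

Now let $g=h$ on $(\alpha,\infty)$. There $h(\lambda x)=Lh(x)$, and hence $LL'h=L'Lh$. As $h$ is not constant on this half-line, $L$ and $L'$ commute. For any $x>0$ and large $j$,
\[
(L')^jh(\lambda x)=h(\lambda(\lambda')^jx)=Lh((\lambda')^jx)=(L')^jLh(x).
\]
So $h(\lambda x)=Lh(x)$ for all $x$. Then $L^jh(x)=h(\lambda^jx)=g(\lambda^jx)=L^jg(x)$ for large $j$, and $g=h$.

(b) Let $G$ be the tail function of $S$, and let $a(u)$ be the least $2^i$, $i\ge0$, with $G(2^i)\le u$. By \eqref{eq:pb}, $G(a(u))\asymp u$, and
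\[
G(a(u)y)/u\le C\max(y^{-\gamma_1},y^{-\gamma_2})\qquad\text{for all }y>0 .
\]
For $a(u)y<1$ this follows from $1/G(a(u))\le Ca(u)^{\gamma_2}$. By Helly's theorem, every sequence $u\to0$ has a subsequence along which $G(a(u)y)/u\to\Lambda(y)$. By \eqref{eq:pb}, the limit is positive, with $\Lambda(0+)=\infty$ and $\Lambda(\infty)=0$. Dominated convergence gives
\[
\PP(Y>a(u)x)/u\to H(x):=\mathbb E\,\Lambda(x/V).
\]
The function $z\mapsto H(e^z)$ is the convolution of a Gaussian density with a non-constant non-increasing function of at most exponential growth. So $H$ is real-analytic, has a strictly negative derivative, and decreases from $\infty$ to $0$. Inversion gives $q(ux)/a(u)\to H^{-1}(x)$. Thus $(\mathcal C)$ holds, and every element of $\Omega$ is real-analytic on $(0,\infty)$ and tends to $\infty$ at $0$. Rigidity follows. An identity $g(\alpha+x)=h(\beta+x)$ with $\alpha>\beta$ would extend to $x>-\beta$ and force $g(\alpha-\beta)=\infty$. Hence $\omega=0$.

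(c) Suppose that $\omega=\infty$. After dilation there are $g_j,h_j\in\Omega_0$, affine maps $L_j$ and $\beta_j\to0$ with $g_j(1+\cdot)=L_jh_j(\beta_j+\cdot)$. Pass to a subsequence with $g_j\to g$ and $h_j\to h$. By Lemma~\ref{lem:potter} and convergence of types, $g(1+\cdot)=Lh$ for an affine map $L$. So $h$ is bounded above, contrary to the assumption. For a power-bounded parent, the first part of (b) shows that the subsequential limits of $q(u\,\cdot)/a(u)$ are the generalised inverses of the functions $\Lambda$. These are finite because $\Lambda(\infty)=0$, and unbounded because $\Lambda>0$.
\end{proof}

\end{document}
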